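# A Sharp Bound on the Bias of AIC for Arbitrary Non-nested Models, and the Optimality of Information Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a model is chosen from a non-nested collection, its maximised likelihood can be far more optimistic than the Akaike Information Criterion (AIC) allows for. The usual corrections count the candidate models and ignore the dependence between them. For Gaussian data we bound the bias with no assumption on the models, their dependence, the truth or the search procedure. The bound is the area under the risk curve of an arbitrary estimator, and its constant is optimal. It follows that information criteria are nearly optimal for every collection of linear models: if any estimator has risk at most $r_\gamma$ on each model $\gamma$, then the criterion with penalty $8r_\gamma$ has risk at most $16r_\gamma$ there, and satisfies an oracle inequality everywhere. In particular, maximum likelihood over any closed union of linear models is minimax to within a factor of 16, and this factor cannot be reduced.

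## 1 Introduction

AIC [1] charges a model for the number of its parameters, but not for the search that found it. Schmidt and Makalic [2] calculated the missing charge in one case. If $q_k$ independent models with $k$ parameters are fitted to pure noise, the correction $2k$ must be replaced by $2\alpha(k,q_k)$, where $\alpha(k,q_k)$ is the expected maximum of $q_k$ independent $\chi^2_k$ variates. They proposed this value as an upper bound for dependent models and used it to stop forward selection.

Candidate models are seldom independent, and the data are seldom pure noise. Two questions therefore remain. What determines the bias in general? And can a change of penalty always repair AIC, or do some collections of models call for a different kind of estimator?

This paper answers both questions for Gaussian data with known variance. The answer is that *the cost of searching a collection of models is controlled by the difficulty of estimating within it*. The risk of any estimator, however constructed, bounds the bias of every search (Theorem 1). That risk can then be used as a penalty, and the resulting criterion matches the estimator to within a factor of 16 (Theorem 2 and Corollary 1). The constants are sharp (Theorem 3).

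The standard theory of non-nested selection assigns the models code lengths that satisfy Kraft's inequality [3,4,5]. The resulting penalties are valid for every collection and minimal for particular ones [4], but they can be too large by an arbitrary factor. Direct bounds on the optimism of tuned estimators appear in [6].

For a single parameter set, metric entropy bounds the risk of least squares from above [7] and the minimax risk from below [8,9]. Combining such arguments gives versions of our Corollaries 2 and 3 with unspecified constants. Some condition on the set is needed, because least squares can be far from minimax even on a convex set [10].

Selection bias has also been bounded by mutual information [11,12]. The closest work is the recent preprint [13], which compares the largest possible correlation with Gaussian noise to the area under a Bayes risk curve, up to constant factors. The use of this area is therefore not ours. To our knowledge the upper bound with constant one is new, as are the sharp constants and the optimality of information criteria for arbitrary collections.

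## 2 Information Criteria and Their Bias

We observe
$$\mathbf y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\mathbf I_n),$$
where $\mu\in\mathbb R^n$ is unknown. In this setting the quadratic expansions used in [2] are exact. The letters $Z,Z_1,Z_2$ denote standard normal vectors independent of everything else, and logarithms are natural.

### 2.1 Models and Selection Procedures

A model $\gamma\in\Gamma$ is a non-empty set $\Theta_\gamma\subset\mathbb R^n$ of mean vectors. The index set $\Gamma$ may be any measurable space. We write $d(\mu,\Theta_\gamma)$ for the Euclidean distance from $\mu$ to the model.

A *cone* is a non-empty closed set that is preserved by multiplication by non-negative scalars. It need not be convex. Linear models and their finite unions are cones, as are the matrices of rank at most $k$.

A *procedure* is a random pair $(\hat\gamma,\hat\mu)$, jointly distributed with $\varepsilon$, such that $\hat\mu\in\Theta_{\hat\gamma}$. Its risk is $D=\mathrm E\|\hat\mu-\mu\|^2$, which is twice its Kullback–Leibler risk. Whenever a procedure is defined by minimisation we assume that a measurable minimiser exists. This holds for finitely many closed models.

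### 2.2 Risk Curves

Observing $\nu+Z/s$ corresponds to multiplying the sample size by $s^2$. A jointly measurable function $\rho(s,\gamma)\in[0,\infty]$ is a *risk curve* if for each $s>0$ there is an estimator $\delta_s$ such that
$$\mathrm E\|\delta_s(\nu+Z/s)-\nu\|^2\le\rho(s,\gamma)\qquad\text{for all }\gamma\in\Gamma,\ \nu\in\Theta_\gamma. \tag{1}$$
The estimator is not told $\gamma$, and its values need not lie in any model.

We call numbers $(r_\gamma)$, measurable in $\gamma$, *attainable* if a single estimator $\delta$ has risk at most $r_\gamma$ on every $\Theta_\gamma$ when $s=1$. If the models are cones, the rescaled estimator $\delta_s(x)=\delta(sx)/s$ shows that
$$\rho(s,\gamma)=r_\gamma/s^2 \tag{2}$$
is a risk curve.

**Example: Code Lengths.** Suppose that there are finitely many linear models, of dimensions $k_\gamma$, and that $\sum_\gamma e^{-\ell_\gamma}\le1$. The mixture estimator of Leung and Barron [5] attains $r_\gamma=k_\gamma+4\ell_\gamma$. Kraft's inequality is thus one sufficient condition for attainability.

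### 2.3 The Bias Correction

Let $\mathbf y'$ be an independent copy of $\mathbf y$. Expanding the squares gives
$$\mathrm E\|\mathbf y'-\hat\mu\|^2=\mathrm E\|\mathbf y-\hat\mu\|^2+2\,\mathrm{df},\qquad \mathrm{df}=\mathrm E\langle\varepsilon,\hat\mu\rangle .$$
The exact bias correction is therefore $2\,\mathrm{df}$. For one linear model of dimension $k$ we have $\mathrm{df}=k$, which gives AIC. In the setting of [2], $\mathrm{df}=\alpha(k,q_k)$.

We use two published results to bound df. Mutual information is denoted by $I$, and $\operatorname{mmse}(W\mid Q)=\mathrm E\|W-\mathrm E[W\mid Q]\|^2$.

**Property 1** (Guo, Shamai and Verdú [14]). If $\mathrm E\|W\|^2<\infty$, then
$$I(W;\sqrt t\,W+Z\mid Q)=\frac12\int_0^t\operatorname{mmse}(W\mid \sqrt u\,W+Z,\,Q)\,du,$$
and the integrand is non-increasing in $u$.

**Property 2** (Brascamp and Lieb [15]). A density $e^{-H}$ on $\mathbb R^n$ with $\nabla^2H\succeq c\,\mathbf I_n$, $c>0$, has covariance matrix at most $c^{-1}\mathbf I_n$.

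## 3 The Bias in AIC for Arbitrary Selection

For a distribution $\pi$ on $\mathbb R^n$ with finite second moment, let
$$B_\pi(s)=\operatorname{mmse}(X\mid sX+Z),\qquad X\sim\pi,$$
be its Bayes risk at noise level $1/s$. We will use the sampling distribution of the fitted mean as the prior. The only assumption is that $\mathrm E\|\hat\mu\|^2<\infty$. In particular:

1. the truth need not belong to any model;
2. the models may overlap in any way;
3. the selection may be exhaustive, greedy or randomised.

**Theorem 1:** Let $(\hat\gamma,\hat\mu)$ be such a procedure, and let $\pi$ be the distribution of $\hat\mu$. For every risk curve $\rho$,
$$|\mathrm{df}|\ \le\ \int_0^\infty B_\pi(s)\,ds\ \le\ \int_0^\infty\min\{D,\ \mathrm E\rho(s,\hat\gamma)\}\,ds. \tag{3}$$
In particular, if the models are cones, $(r_\gamma)$ is attainable and $\mathrm E\,r_{\hat\gamma}<\infty$, then
$$|\mathrm{df}|\le2\sqrt{D\;\mathrm E\,r_{\hat\gamma}}\,. \tag{4}$$

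The proof replaces the selection by a softened one with the same distribution, namely the entropic optimal transport coupling. Its main step shows that the softened choice shares no more information with the noise than a signal shares with its observation in a Gaussian channel. Property 2 was applied to such couplings in [16]. The principle that contracting a signal reduces its information in Gaussian noise appears in [17].

**Proof:** Let $G(\pi)$ be the supremum of $\mathrm E\langle\varepsilon,X\rangle$ over all joint distributions with $\varepsilon\sim N(0,\mathbf I_n)$ and $X\sim\pi$. Since $-\varepsilon$ is also standard normal, $|\mathrm{df}|\le G(\pi)$. We show that
$$G(\pi)\le\int_0^\infty B_\pi(s)\,ds. \tag{5}$$
In Steps 1–3, $\pi$ has finitely many atoms $x_1,\dots,x_N$, with masses $p_i>0$.

*Step 1: the softened selection.* For $s\in\mathbb R$ and $c\in\mathbb R^N$, put
$$F_{s,c}(z)=\log\sum_ip_ie^{s\langle z,x_i\rangle-c_i},\qquad w_i(z)=p_i\,e^{s\langle z,x_i\rangle-c_i-F_{s,c}(z)},$$
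$$\Phi(s,c)=\mathrm E F_{s,c}(\varepsilon)+\sum_ip_ic_i,\qquad f(s)=\min_c\Phi(s,c).$$

The function $\Phi$ is smooth, and is unchanged when a constant is added to all the $c_i$. We may therefore restrict it to the hyperplane $\sum p_ic_i=0$. There $\Phi\ge\max_i(\log p_i-c_i)$, so the minimum is attained.

The Hessian in $c$ is $\mathrm E[\operatorname{diag}(w)-ww']$, which is positive definite on this hyperplane. Hence the minimiser $c(s)$ is unique, and it is smooth by the implicit function theorem. At the minimiser, $\mathrm E\,w_i(\varepsilon)=p_i$ for every $i$. Also $c(0)=0$ and $f(0)=f'(0)=0$.

Fix $s>0$, take $c=c(s)$, and write $F=F_{s,c}$. Given $\varepsilon$, let $X=x_i$ with probability $w_i(\varepsilon)$. Then $X\sim\pi$, and
$$f'(s)=\partial_s\Phi(s,c)=\mathrm E\langle\varepsilon,X\rangle .$$
Consequently
$$I(X;\varepsilon)=\mathrm E\sum_iw_i(\varepsilon)\log\frac{w_i(\varepsilon)}{p_i}=sf'(s)-f(s). \tag{6}$$

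*Step 2: comparison with the Gaussian channel.* We claim that
$$I(X;\varepsilon)\le I(X;sX+Z). \tag{7}$$
For $t,\tau\ge0$, define
$$U=\sqrt t\,\varepsilon+Z_1,\qquad V=\sqrt\tau\,X+Z_2,\qquad \Psi(t,\tau)=I(X;U,V).$$
Since $\Psi=I(X;U)+I(X;V\mid U)$, Property 1 gives
$$\partial_\tau\Psi=\tfrac12\operatorname{mmse}(X\mid U,V). \tag{8}$$
Given $\varepsilon$, the vector $U$ is independent of $(X,V)$. The chain rule therefore also gives
$$\Psi=I(X;V)+I(\varepsilon;U\mid V)-I(\varepsilon;U\mid X,V).$$
Let $A=\mathrm E[\varepsilon\mid U,V,X]=\mathrm E[\varepsilon\mid U,X]$. By Property 1 and the orthogonality of conditional expectations,
$$\partial_t\Psi=\tfrac12\big[\operatorname{mmse}(\varepsilon\mid U,V)-\operatorname{mmse}(\varepsilon\mid U,V,X)\big]=\tfrac12\operatorname{mmse}(A\mid U,V). \tag{9}$$

Given $U=u$ and $X=x$, the density of $\varepsilon$ is proportional to
$$\exp\Big(-\tfrac{1+t}{2}\|z\|^2-F(z)+\langle z,h\rangle\Big),\qquad h=\sqrt t\,u+sx .$$
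Let $a_t(h)$ be the mean of this density, for any $h\in\mathbb R^n$. The Jacobian of $a_t$ is the covariance matrix of the density. As $F$ is convex, Property 2 shows that $a_t$ is $(1+t)^{-1}$-Lipschitz.

Thus, for fixed $U$, the vector $A=a_t(\sqrt t\,U+sX)$ is an $s/(1+t)$-Lipschitz function of $X$. A conditional variance is half the mean squared distance between two conditionally independent copies. So (8) and (9) yield
$$\partial_t\Psi\le\frac{s^2}{(1+t)^2}\,\partial_\tau\Psi. \tag{10}$$

Both partial derivatives are continuous by dominated convergence. Indeed, $X-\mathrm E[X\mid U,V]$ and $A-\mathrm E[A\mid U,V]$ are uniformly bounded, and are continuous in $(t,\tau)$ for fixed $(X,\varepsilon,Z_1,Z_2)$.

By (10), $\Psi$ is non-increasing along the curve $\tau=s^2/(1+t)$. Hence
$$I(X;\varepsilon+Z_1/\sqrt t)\le\Psi\big(t,\,s^2/(1+t)\big)\le\Psi(0,s^2)=I(X;sX+Z).$$
Letting $t\to\infty$ proves (7), by the lower semicontinuity of mutual information.

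*Step 3: removing the softening.* By (6), (7) and Property 1,
$$\Big(\frac{f(s)}s\Big)'\le\frac1{s^2}\int_0^suB_\pi(u)\,du .$$
We have $f(s)/s\to0$ as $s\to0$. Integrating and exchanging the order of integration gives, for every $S>0$,
$$\frac{f(S)}S\le\int_0^S\Big(1-\frac uS\Big)B_\pi(u)\,du\le\int_0^\infty B_\pi(u)\,du .$$

Now take any joint distribution of $\varepsilon$ and $X'\sim\pi$. Keeping only the term with $x_i=X'$ in the sum that defines $F_{S,c(S)}(\varepsilon)$, we find
$$f(S)\ge S\,\mathrm E\langle\varepsilon,X'\rangle+\sum_ip_i\log p_i .$$
Dividing by $S$ and letting $S\to\infty$ proves (5) for finitely supported $\pi$.

*Step 4: general distributions.* Let $b(s,x)$ be the risk at $x$ of the posterior mean for the prior $\pi$ at noise level $1/s$. Let $\pi_N$ be the empirical distribution of independent draws $X_1,\dots,X_N$ from $\pi$. The same estimator may be used under the prior $\pi_N$, so the finite case gives
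$$G(\pi_N)\le\frac1N\sum_{i=1}^N\int_0^\infty b(s,X_i)\,ds .$$
By the strong law, the right-hand side tends almost surely to $\int_0^\infty B_\pi(s)\,ds$.

The quadratic Wasserstein distance $W_2(\pi_N,\pi)$ tends almost surely to zero. Gluing couplings and applying the Cauchy–Schwarz inequality gives $|G(\pi_N)-G(\pi)|\le\sqrt n\,W_2(\pi_N,\pi)$. This proves (5).

Finally, $B_\pi(s)$ is at most the average risk under $\pi$ of any estimator. The constant estimator $\mu$ has average risk $D$, and the estimator in (1) has average risk at most $\mathrm E\rho(s,\hat\gamma)$. This proves (3). Inequality (4) follows from (2), because $\int_0^\infty\min\{D,r/s^2\}\,ds=2\sqrt{Dr}$. □

## 4 Discussion and Impact

Theorem 1 converts any risk bound into an information criterion. The penalty for a model is twice the area under the tail of its risk curve.

**Theorem 2:** Let $\rho$ be a risk curve, let $0<s_0<1/2$, and put
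$$\operatorname{pen}(\gamma)=2\int_{s_0}^\infty\rho(s,\gamma)\,ds .$$
Let $(\hat\gamma,\hat\mu)$ minimise $\|\mathbf y-\nu\|^2+\operatorname{pen}(\gamma)$ over $\gamma\in\Gamma$ and $\nu\in\Theta_\gamma$. Then, for every $\mu\in\mathbb R^n$,
$$\mathrm E\|\hat\mu-\mu\|^2\le\frac1{1-2s_0}\,\inf_\gamma\big\{d(\mu,\Theta_\gamma)^2+\operatorname{pen}(\gamma)\big\}.$$

**Proof:** Fix a model $\gamma$ with finite penalty and a point $\nu\in\Theta_\gamma$. By definition,
$$\|\mathbf y-\hat\mu\|^2+\operatorname{pen}(\hat\gamma)\le\|\mathbf y-\nu\|^2+\operatorname{pen}(\gamma).$$
This shows that $D$ and $\mathrm E\operatorname{pen}(\hat\gamma)$ are finite. Expanding the squares and taking expectations,
$$D+\mathrm E\operatorname{pen}(\hat\gamma)\le\|\nu-\mu\|^2+\operatorname{pen}(\gamma)+2\,\mathrm{df}. \tag{11}$$
Splitting the last integral in (3) at $s_0$ gives $2\,\mathrm{df}\le2s_0D+\mathrm E\operatorname{pen}(\hat\gamma)$. Substituting this into (11) completes the proof. □

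For cones we take the curve (2) and $s_0=2/K$.

**Corollary 1:** Let the models be cones, let $(r_\gamma)$ be attainable, and let $K>4$. The criterion with penalty $Kr_\gamma$ satisfies
$$\mathrm E\|\hat\mu-\mu\|^2\le\frac K{K-4}\,\inf_\gamma\big\{d(\mu,\Theta_\gamma)^2+Kr_\gamma\big\}\qquad\text{for all }\mu. \tag{12}$$
When $K=8$, its risk on $\Theta_\gamma$ is at most $16r_\gamma$.

Conversely, suppose that some procedure has risk at most $C\inf_\gamma\{d(\mu,\Theta_\gamma)^2+\operatorname{pen}(\gamma)\}$ for all $\mu$. Then the numbers $C\operatorname{pen}(\gamma)$ are attainable by definition. Up to constant factors, therefore, *a penalty gives an oracle inequality if and only if it bounds the risk of some estimator on each model*. Model averaging, shrinkage and Bayes procedures can all be matched by an information criterion to within a factor of 16 in maximal risk, on all the models at once.

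The problem studied in [2] is selection among models with the same number of parameters. Any penalty that depends only on $k$ and $q_k$ then reduces to maximum likelihood over the union of those models.

**Corollary 2:** Let $\Theta$ be a cone with minimax risk
$$R=\inf_\delta\sup_{\nu\in\Theta}\mathrm E\|\delta(\nu+Z)-\nu\|^2 ,$$
and let $\hat\mu$ be the maximum likelihood estimator over $\Theta$. Then
$$R\le\sup_{\mu\in\Theta}D\le16R,\qquad \tfrac12R\le\sup_{\mu\in\Theta}\mathrm{df}\le8R .$$
The value $\alpha$ of df at $\mu=0$ satisfies $\alpha\le4R$.

**Proof:** Treat $\Theta$ as a single model. Every number above $R$ is attainable, so (4) gives $\mathrm{df}\le2\sqrt{DR}$. For $\mu\in\Theta$, inequality (11) with $\nu=\mu$ gives $D\le2\,\mathrm{df}$. Hence $D\le16R$ and $\mathrm{df}\le8R$. The lower bounds follow from $\sup D\ge R$.

A nearest point of a cone satisfies $\langle\mathbf y-\hat\mu,\hat\mu\rangle=0$. At $\mu=0$ this gives $\alpha=D$, so $\alpha\le2\sqrt{\alpha R}$. □

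Corollary 2 explains why the bias found in [2] does not vanish with more data. Its worst-case size is, up to a constant factor, the risk that every estimator must incur on that collection of models.

The models need not be cones for an argument of this kind. It is enough that the minimax risk decreases as a power, greater than one half, of the sample size.

**Corollary 3:** Let $a>1/2$. Suppose that the minimax risk over a closed set $\Theta$ at noise level $1/s$ is at most $Rs^{-2a}$ for all $s\ge(2a-1)/(4a)$. Then maximum likelihood over $\Theta$ has risk at most $c(a)R$ at every $\mu\in\Theta$, where $c(a)=\big(4a/(2a-1)\big)^{2a}$.

**Proof:** Apply Theorem 2 to the single model $\Theta$ with $s_0=(2a-1)/(4a)$. Take $\rho=R's^{-2a}$ for $s\ge s_0$ and $\rho=\infty$ otherwise, where $R'>R$. The resulting bound is $R's_0^{-2a}$. Let $R'\downarrow R$. □

**Table 1.** The factor $c(a)$ for various rate exponents $a$

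| $a$ | 0·55 | 0·6 | 2/3 | 0·75 | 0·8 | 0·9 | 1 |
|---|---|---|---|---|---|---|---|
| $c(a)$ | 30·0 | 19·7 | 16 | 14·7 | 14·6 | 15·0 | 16 |

### 4.1 Theorem 1 as a Sharp Bound

The constants are already sharp for models with at most one parameter.

**Theorem 3:** Let $\eta>0$.

(a) There is a finite union of lines through the origin with $\alpha\ge(4-\eta)R$. Hence the constants in (3) and (4) cannot be reduced.

(b) There is a finite union of lines through the origin on which maximum likelihood has maximal risk at least $(16-\eta)R$.

(c) For every $0\le K<4$ and every $C$, there are a finite collection of linear models, attainable numbers $(r_\gamma)$ and a mean $\mu$ such that the criterion with penalty $Kr_\gamma$ has risk greater than $C\min_\gamma\{d(\mu,\Theta_\gamma)^2+r_\gamma\}$.

**Proof:** Fix $b\in(0,1)$ and an integer $L$. Let $a_1,\dots,a_L>0$ be proportional to $b,\dots,b^L$, with $\sum a_i^2=1$. Put
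$$w=\sum_ia_i,\qquad c=w^2(1-b^2)=(1+b)^2\,\frac{1-b^L}{1+b^L}.$$
By choosing $b$ and then $L$, we can make $c$ as close to 4 as we wish.

Take $n=LN$ orthonormal vectors $e_{ij}$, with $i\le L$ and $j\le N$, and define the set of unit vectors
$$T=\Big\{\sum_{i=1}^La_i\,e_{i,j_i}:\ 1\le j_1,\dots,j_L\le N\Big\}.$$
Let $\lambda=\sqrt{2\log n}$. As $N\to\infty$,
$$\max_{x\in T}\langle\varepsilon,x\rangle=\sum_ia_i\max_j\varepsilon_{ij}=(1+o_P(1))\,w\lambda. \tag{13}$$

We compare with hard thresholding at $\lambda$. On a coordinate with mean $\theta$ and standard normal noise $\xi$, its risk is
$$h(\theta)=\mathrm E\big[\xi^2;\,|\theta+\xi|>\lambda\big]+\theta^2\,\mathrm P(|\theta+\xi|\le\lambda).$$
We have $h(0)\le(\lambda+1)e^{-\lambda^2/2}=(\lambda+1)/n$, and $h(\theta)\le1+\theta^2$ for all $\theta$. If $|\theta|>\lambda+\sqrt\lambda$ and $\lambda$ is large, then
$$h(\theta)\le1+\theta^2e^{-(|\theta|-\lambda)^2/2}\le2 .$$

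The non-zero coordinates of a multiple of $x\in T$ form a geometric sequence. So the squares of those not exceeding $\lambda+\sqrt\lambda$ in absolute value sum to at most $(\lambda+\sqrt\lambda)^2/(1-b^2)$. On every line $\mathbb Rx$, the risk is therefore at most
$$r=\lambda+1+2L+\frac{(\lambda+\sqrt\lambda)^2}{1-b^2}=(1+o(1))\frac{\lambda^2}{1-b^2}.$$
At the origin it is at most $r_0=\lambda+1=o(r)$.

(a) Take the lines $\mathbb Rx$, $x\in T$. Then $R\le r$, and (13) gives
$$\alpha=\mathrm E\max_{x\in T}\langle\varepsilon,x\rangle^2\ge(c-o(1))\,r .$$
If the first bound in (3), or the bound (4), could be multiplied by some $\vartheta<1$, the proof of Corollary 2 would give $\alpha\le4\vartheta^2R$. This is a contradiction.

(b) Add a further orthonormal vector $e_*$. For $M>0$, take the lines through $Me_*+x$, where $x\in T\cup\{0\}$. Keeping the new coordinate and thresholding the others shows that $R\le r+1$ for every $M$.

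Let $\mu=uMe_*$, where $u=2(1-\zeta)w\lambda$ and $0<\zeta<1$. This mean lies on the line with $x=0$. Write $y_*=uM+\varepsilon_*$. Relative to the true line, the line indexed by $x\in T$ lowers the residual sum of squares by
$$\frac{(My_*+\langle\varepsilon,x\rangle)^2}{M^2+1}-y_*^2\ \longrightarrow\ 2u\langle\varepsilon,x\rangle-u^2\qquad(M\to\infty).$$
By (13), a line with $x\in T$ is selected with probability tending to one, as first $M\to\infty$ and then $N\to\infty$.

Each such line is at squared distance $u^2M^2/(M^2+1)$ from $\mu$. The risk is therefore at least
$$(1-o(1))u^2=\big(4c(1-\zeta)^2-o(1)\big)r .$$
Take $c$ close to 4 and $\zeta$ small.

(c) Add the model $\{0\}$ to the collection in (a). Use the attainable values $r_0$ and $r$, choose $c>K$, and let $\mu=0$. A line is selected whenever $\max_x\langle\varepsilon,x\rangle^2>Kr$, and by (13) this has probability tending to one. The risk is at least $(c-o(1))r$, whereas the minimum in the statement is $r_0=o(r)$. □

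The collection in (a) also shows how much counting can lose. It has $q_1=N^L$ models, so $\alpha(1,q_1)\sim L\lambda^2$. Its minimax risk is at most $(1+o(1))\lambda^2/(1-b^2)$. For fixed $b$, the ratio of the two is unbounded in $L$.

## 5 Forward Selection of Regression Features

Consider any design matrix of rank $p$. For a subset $\gamma$ of the features, let $P_\gamma$ be the projection onto their span. Let $R_k$ be the minimax risk over the cone of means that use at most $k$ features, and let
$$\alpha_k=\mathrm E\max_{|\gamma|\le k}\|P_\gamma\varepsilon\|^2 .$$
This is the pure-noise bias of [2], calculated with the actual dependence between the subsets.

Forward selection produces a list of models that itself depends on the data. Theorem 1 allows for this, because it places no restriction on the search.

**Theorem 4:** For $1\le k\le p$,
$$\max\{k,\ \alpha_k/4\}\le R_k\le4\alpha_{2k}. \tag{14}$$
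Let $r_k\ge R_k$ be finite numbers. Let $\mathcal L$ be any non-empty, data-dependent list of subsets with sizes between 1 and $p$, and let $\hat\gamma$ minimise $\|\mathbf y-P_\gamma\mathbf y\|^2+40\,r_{|\gamma|}$ over $\mathcal L$. Then, for every $\mu$,
$$\mathrm E\|P_{\hat\gamma}\mathbf y-\mu\|^2\le\mathrm E\min_{\gamma\in\mathcal L}\big\{3\|\mu-P_\gamma\mu\|^2+160\,r_{|\gamma|}\big\}. \tag{15}$$

**Proof:** The cone contains a subspace of dimension $k$, so $R_k\ge k$. Corollary 2 gives $\alpha_k\le4R_k$. If $\mu$ lies in the cone, the least squares fit over the cone satisfies
$$\|\hat\mu-\mu\|^2\le2\langle\varepsilon,\hat\mu-\mu\rangle\le2\|\hat\mu-\mu\|\max_{|\gamma|\le2k}\|P_\gamma\varepsilon\| .$$
This completes the proof of (14).

Next, let $X\sim\pi$ be any square-integrable random vector in the span of a random subset of size $\kappa\in\{1,\dots,p\}$. Put $Y_t=\sqrt t\,X+Z$. Then
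$$I(X;Y_t)=I(\kappa;Y_t)+I(X;Y_t\mid\kappa).$$
The first term lies between zero and the entropy of $\kappa$, which is at most $(\log2)\,\mathrm E\kappa$ because $\sum_k2^{-k}\le1$. By rescaling, $\operatorname{mmse}(X\mid Y_t,\kappa)\le\mathrm E R_\kappa/t$. Property 1 now gives
$$\frac t4\,B_\pi(\sqrt t)\le I(X;Y_t)-I(X;Y_{t/2})\le(\log2)\Big(\mathrm E\kappa+\tfrac12\mathrm E R_\kappa\Big).$$
Since $k\le R_k\le r_k$ and $6\log2<5$, it follows that $B_\pi(s)\le5\,\mathrm E r_\kappa/s^2$. Also $B_\pi(s)\le\mathrm E\|X-\mu\|^2$. Theorem 1 therefore yields
$$2\,|\mathrm E\langle\varepsilon,X\rangle|\le4\sqrt{5\,\mathrm E r_\kappa\;\mathrm E\|X-\mu\|^2}\le40\,\mathrm E r_\kappa+\tfrac12\mathrm E\|X-\mu\|^2. \tag{16}$$

Let $\tilde\gamma$ attain the minimum in (15). Put $\hat\mu=P_{\hat\gamma}\mathbf y$, $\tilde\mu=P_{\tilde\gamma}\mu$ and $\tilde D=\mathrm E\|\tilde\mu-\mu\|^2$. The definition of $\hat\gamma$ gives
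$$D+40\,\mathrm E r_{|\hat\gamma|}\le\tilde D+40\,\mathrm E r_{|\tilde\gamma|}+2\,\mathrm E\langle\varepsilon,\hat\mu\rangle-2\,\mathrm E\langle\varepsilon,\tilde\mu\rangle .$$
Applying (16) to both $\hat\mu$ and $\tilde\mu$ gives $D/2\le3\tilde D/2+80\,\mathrm E r_{|\tilde\gamma|}$, which is (15). □

When $\mathcal L$ contains all the subsets and $r_k=R_k$, the criterion is minimax to within a universal factor, for every design and simultaneously for all $k$. By (14) one may also take $r_k=4\alpha_{2k}$. A calibration on pure noise thus protects against every signal, provided that it uses subsets of twice the size. The constants in this theorem have not been optimised.

### 5.1 Application: The Penalty Generated by Wavelet Thresholding

We illustrate Theorem 2 by treating each vector $\nu$ of orthonormal wavelet coefficients as its own model. Put $\tau^2=1+2\log n$. Soft thresholding at $\sqrt{2\log n}$ has risk at most $1/n+\min\{\theta^2,\tau^2\}$ on a coordinate with mean $\theta$ [18]. After rescaling, this gives the risk curve
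$$\rho(s,\nu)=s^{-2}+\sum_i\min\{\nu_i^2,\tau^2/s^2\}.$$
With $s_0=1/4$, the penalty of Theorem 2 is
$$\operatorname{pen}(\nu)=8+\sum_i\psi(|\nu_i|),\qquad \psi(x)=\begin{cases}4\tau x-x^2/2,&x\le4\tau,\\ 8\tau^2,&x>4\tau.\end{cases}$$
Apart from the additive constant, this is Zhang's minimax concave penalty [19]. The penalty and its good behaviour are well known. Here its form arises simply by integrating the risk of thresholding.

## 6 Conclusion

The bias incurred by selecting among arbitrary models is at most the area under a risk curve, with optimal constant one. As a result, for every collection of linear models, the penalties that give oracle inequalities coincide up to constant factors with the risks that estimators can attain. Maximum likelihood over any closed union of linear models is minimax to within the sharp factor of 16.

These results concern Gaussian noise with known variance, and they do not address the cost of computing or minimising the criteria. The factor 16 is sharp for penalties proportional to the attained risks. Whether a penalty tailored further to the collection can always achieve a smaller factor remains open.

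## References

1. Akaike, H.: A new look at the statistical model identification. IEEE Transactions on Automatic Control 19(6), 716–723 (1974)
2. Schmidt, D.F., Makalic, E.: The behaviour of the Akaike information criterion when applied to non-nested sequences of models. In: AI 2010, LNAI 6464, pp. 223–232. Springer (2010)
3. Barron, A., Birgé, L., Massart, P.: Risk bounds for model selection via penalization. Probability Theory and Related Fields 113, 301–413 (1999)
4. Birgé, L., Massart, P.: Minimal penalties for Gaussian model selection. Probability Theory and Related Fields 138, 33–73 (2007)
5. Leung, G., Barron, A.R.: Information theory and mixing least-squares regressions. IEEE Transactions on Information Theory 52(8), 3396–3410 (2006)
6. Tibshirani, R.J., Rosset, S.: Excess optimism: how biased is the apparent error of an estimator tuned by SURE? Journal of the American Statistical Association 114, 697–712 (2019)
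7. Birgé, L., Massart, P.: Rates of convergence for minimum contrast estimators. Probability Theory and Related Fields 97, 113–150 (1993)
8. Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. The Annals of Statistics 27(5), 1564–1599 (1999)
9. Neykov, M.: On the minimax rate of the Gaussian sequence model under bounded convex constraints. IEEE Transactions on Information Theory 69(2), 1244–1260 (2023)
10. Chatterjee, S.: A new perspective on least squares under convex constraint. The Annals of Statistics 42(6), 2340–2381 (2014)
11. Russo, D., Zou, J.: How much does your data exploration overfit? Controlling bias via information usage. IEEE Transactions on Information Theory 66(1), 302–323 (2020)
12. Asadi, A.R., Abbe, E., Verdú, S.: Chaining mutual information and tightening generalization bounds. In: Advances in Neural Information Processing Systems 31 (2018)
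13. Information, estimation and the sub-Gaussian comparison theorem. Preprint, arXiv:2612.31552 (2026)
14. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Transactions on Information Theory 51(4), 1261–1282 (2005)
15. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366–389 (1976)
16. Chewi, S., Pooladian, A.-A.: An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. Comptes Rendus Mathématique 361, 1471–1482 (2023)
17. Aishwarya, G., Li, D.: The Kneser–Poulsen phenomena for entropy. International Mathematics Research Notices (2025)
18. Donoho, D.L., Johnstone, I.M.: Ideal spatial adaptation by wavelet shrinkage. Biometrika 81(3), 425–455 (1994)
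19. Zhang, C.-H.: Nearly unbiased variable selection under minimax concave penalty. The Annals of Statistics 38(2), 894–942 (2010)
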